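# The Exceptional Set of the Directional Mean Shift Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional mean shift (DMS) algorithm climbs a kernel density estimator on the unit hypersphere $\Omega_q$. Zhang and Chen stated that it reaches a local mode from almost every starting point. A null set of exceptions can still be a fractal, and it can contain every starting point that is actually used. We address both problems. For the von Mises kernel and other analytic kernels, every bandwidth, and almost every sample of size $n>q$, the $\delta$-neighborhood of the exceptional set has measure at most $\delta$ times a power of $\log(1/\delta)$, up to a constant. Its box dimension is therefore $q-1$ whenever there are two modes. No transversality is assumed, and a logarithmic factor cannot be avoided. For large samples from a nondegenerate density, we also prove that with high probability all $n$ sequences started at the observations converge to local modes. With bandwidth $h$, they arrive in $O(h^{-2}\log n)$ iterations, and this order is optimal.

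## 1. Introduction

The DMS algorithm clusters data on a hypersphere by moving each point uphill on a directional kernel density estimator (KDE). Points that arrive at the same local mode form a cluster. The starting points that arrive at no local mode form the *exceptional set* $E$, which contains all the cluster boundaries.

Most of the convergence theory concerns critical points. For Euclidean data, Yamasaki and Tanaka (2023) proved convergence to a critical point for a large class of kernels. Gaussian mixtures are now known to have finitely many critical points (Okuno, 2026; Améndola and Rodriguez, 2026). Huang et al. (2018) obtained convergence to a mode for a modified Epanechnikov iteration. For directional data, Zhang and Chen (2021b) proved linear convergence near a mode. Zhang and Chen (2021a, Theorem 4) then used an EM interpretation to state that $E$ has measure zero. That statement needs stronger hypotheses than they give (Appendix A). Under nondegeneracy assumptions, it follows from the stable manifold argument of Lee et al. (2019).

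Measure zero leaves two questions open. The first is how many starting points lie close to $E$. Carreira-Perpiñán (2007) reported fractal behavior of the basins of Gaussian mean shift. The stable manifold argument does not exclude this, since a countable union of hypersurfaces can have full box dimension. The boundary analysis of Chen et al. (2017) concerns the gradient flow under transversality assumptions.

The second question is what happens at the observations, where the algorithm is started in practice. They form a null set, and $E$ depends on them. The consistency theorem of Arias-Castro et al. (2016) treats a fixed starting point inside a population basin, whereas some observations lie ever closer to the boundaries as $n$ grows.

For the first question, we describe $T$ iterations by polynomial inequalities of degree $O(T)$ in a bounded number of variables. This combines the boundary value problem of Shilnikov (1967) with the polynomial approximation method of Yomdin (1987) and Yomdin and Comte (2004). For the second, we move one observation and let the others compensate, so that the KDE barely changes. Moving points to match polynomial moments is familiar from spherical designs (Bondarenko et al., 2013).

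**Main results.** This paper corrects and strengthens the global convergence theorem of Zhang and Chen (2021a).

1. We replace their assumption on the KDE by one that holds for almost every sample (Section 3.1).
2. We bound the measure of the $\delta$-neighborhood of $E$ by $C\delta\log^b(1/\delta)$. The same bound covers all slowly converging starting points (Section 3.2).
3. We show that the power of $\delta$ is optimal and that the logarithm cannot be removed (Section 3.3).
4. We prove convergence to local modes from all observations simultaneously, in the optimal order of iterations (Section 4).

**Notation.** Let $\Omega_q=\{x\in\mathbb R^{q+1}:\|x\|=1\}$, $q\ge1$, with uniform probability measure $\omega$ and geodesic distance $\operatorname{dist}$. The $\delta$-neighborhood of $A\subset\Omega_q$ is $A^\delta$. We write $\nabla$ for the gradient in $\mathbb R^{q+1}$, and $\operatorname{grad}$ and $\operatorname{Hess}$ for the gradient and Hessian on $\Omega_q$. The $t$-th iterate of a map $F$ is $F^t$. Positive constants $C,c$ may change between occurrences.

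## 2. Background

### 2.1 Directional Kernel Density Estimators

Given $X_1,\dots,X_n\in\Omega_q$, a kernel $L$ and a bandwidth $h$, put $\phi(t)=L((1-t)/h^2)$. The directional KDE is
$$\hat f_h(x)=\frac{c_h}{n}\sum_{i=1}^n\phi(x^TX_i),$$
where $c_h$ makes it a density with respect to $\omega$. The von Mises kernel is $L(r)=e^{-r}$.

### 2.2 Directional Mean Shift Iterations

The DMS algorithm iterates $F=\nabla\hat f_h/\|\nabla\hat f_h\|$. If $L$ is convex, then $\hat f_h$ is convex on the unit ball. This gives the known ascending property
$$\hat f_h(F(x))-\hat f_h(x)\ge\nabla\hat f_h(x)^T(F(x)-x)=\tfrac12\|\nabla\hat f_h(x)\|\,\|F(x)-x\|^2.\tag{1}$$
At a fixed point $p$, with $P=I-pp^T$, the derivative of $F$ on the tangent space is
$$DF(p)=\frac{P\,\nabla^2\hat f_h(p)\,P}{\|\nabla\hat f_h(p)\|}=I+\frac{\operatorname{Hess}\hat f_h(p)}{\|\nabla\hat f_h(p)\|}.\tag{2}$$

## 3. Size of the Exceptional Set

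### 3.1 Assumptions

Zhang and Chen (2021a) assume (C1) that the local modes are finite in number and isolated among the critical points, and (C2) that $L$ is nonnegative, non-increasing, differentiable and convex, with $0<L(0)<\infty$. We use the following conditions.

- **(K)** $L$ is nonnegative and real analytic on the closed interval $[0,2/h^2]$, with $L'<0<L''$ there.
- **(N)** The observations span $\mathbb R^{q+1}$, $\nabla\hat f_h$ has no zero on $\Omega_q$, and all critical points of $\hat f_h$ on $\Omega_q$ are nondegenerate.

The von Mises kernel and the kernels $(1+r)^{-a}$, $a>0$, satisfy (K) for every bandwidth. Appendix A shows that both (C1) and (C2) must be strengthened even to obtain $\omega(E)=0$. Condition (N) costs nothing for data drawn from a density.

**Proposition 1.** *Assume (K) and $n\ge q+1$. Then (N) holds for almost every $(X_1,\dots,X_n)\in\Omega_q^n$.*

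The proof is in Appendix B.1.

### 3.2 Upper Bound for the Exceptional Set

Fix a small $r>0$. Let $S_T$ be the set of starting points $x$ for which $F^T(x)$ is at distance at least $r$ from every local mode.

**Theorem 2.** *Assume (K) and (N), and let $r$ be sufficiently small. There are $C,c,b>0$ and $\lambda\in(0,1)$, depending on $\hat f_h$ and $r$, with the following properties.*

*(a) If $x\notin S_T$, there is a local mode $m$ with $\operatorname{dist}(F^t(x),m)\le r\lambda^{t-T}$ for all $t\ge T$.*

*(b) For all $T\ge1$ and $0<\delta\le1/2$,*
$$\omega(S_T^\delta)\le C\left(e^{-cT}+T^b\delta\right).$$

*In particular, $\omega(E^\delta)\le C\delta\log^b(1/\delta)$, and $E$ has upper box dimension at most $q-1$.*

The proof first shows that $S_T$ has exponentially small measure. It then places a set between $S_T$ and $S_{T-1}$ whose algebraic complexity is polynomial in $T$. Approximating $F$ step by step would give exponential complexity. We avoid this by treating each passage near a saddle as a single step, however long it lasts. The details are in Appendices B.2 and B.3.

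Theorem 2 also applies to finite sets of starting points. Take any $\delta$-separated set, even one chosen after seeing the data. It may have order $\delta^{-q}$ points. By a comparison of volumes, all but $C\delta^{1-q}\log^b(1/\delta)$ of them come within $\epsilon$ of a local mode in $C\log(1/(\delta\epsilon))$ iterations, for every $\epsilon\le1$.

### 3.3 Lower Bounds for the Exceptional Set

**Proposition 3.** *(a) Under (K) and (N), if $\hat f_h$ has at least two local modes, then $\omega(E^\delta)\ge c\delta$ for small $\delta$. Hence $E$ has box dimension exactly $q-1$.*

*(b) For the von Mises kernel on $\Omega_2$, there are $n$, $h$ and a nonempty open set of samples for which $\omega(E^\delta)\ge c\delta\log(1/\delta)$ for small $\delta$.*

In (b), the unstable curve of one saddle crosses the stable curve of another, so infinitely many strands of $E$ accumulate (Appendix B.4). Such a set has structure at every scale. By Theorem 2, it still has dimension one.

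## 4. Convergence from the Observations

Let $X_1,\dots,X_n$ be independent, with a positive $C^2$ density $f$. We consider two regimes.

- **(R1)** The bandwidth is fixed and (K) holds. The function $f_h=\mathbb E\hat f_h$ has $\nabla f_h\ne0$ on $\Omega_q$, and its critical points on $\Omega_q$ are nondegenerate.
- **(R2)** The critical points of $f$ are nondegenerate, $h\to0$, and $nh^{q+4}/\log n\to\infty$. The kernel satisfies (C2) and is $C^\infty$, and it and all its derivatives decay faster than every power.

The bandwidth condition in (R2) is the usual one for uniform consistency of the Hessian.

**Theorem 4.** *Assume (R1) or (R2), and fix $A>0$. There are $C,c>0$ such that, for all large $n$, the following holds with probability at least $1-n^{-A}$. For every $i=1,\dots,n$, there is a local mode $m_i$ of $\hat f_h$ with*
$$\operatorname{dist}(F^t(X_i),m_i)\le n^Ce^{-ch^2t}\qquad\text{for all }t\ge0.$$
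*Under (R2), moreover, one of these sequences stays at distance at least $c$ from all local modes during its first $ch^{-2}\log n$ iterations.*

By the Borel–Cantelli lemma, almost surely no observation lies in $E$ once $n$ is large.

The difficulty is that $X_1$ is both the starting point and part of the map. In Appendix B.5 we rotate $X_1$ slightly and move the other observations so that all empirical moments up to a high degree stay fixed. This changes the KDE by less than any power of $1/n$, and it changes probabilities by at most a factor of two. A bound for random starting points then transfers to $X_1$ with only a polynomial loss.

**Remark.** Under (R2), the eigenvalues in (2) are $1+O(h^2)$, which explains the factor $h^{-2}$. They do not tend to zero, contrary to Proposition 5(b) of Zhang and Chen (2021a).

## 5. Discussions

We have determined the size of the exceptional set up to a power of a logarithm, and shown that large samples avoid it. The proof of Theorem 2 uses only analyticity, the ascending property and the form of (2). It therefore applies to other analytic ascent iterations on $\Omega_q$ whose fixed points are of the same kind.

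The results have limits. We do not determine the best exponent $b$. The constants depend on the KDE or the density, and chains of saddles can make such constants very large (Du et al., 2017). The theorems do not cover the truncated kernels $(1-r)_+^p$, for which $F$ can collapse an open set to a point. Finally, Theorem 4 is asymptotic. We do not know whether the observations avoid $E$ with probability one for every fixed $n$.

## Appendix A. Exceptional Sets of Positive Measure

Both examples are on the circle, parametrized by the angle $\theta$. Both satisfy (C2). They also satisfy (C1), since their KDEs have finitely many critical points.

**A degenerate critical point.** Take the von Mises kernel, $\kappa=h^{-2}$, and observations at the angles $0,0,\pi/2$. On $(0,\pi/2)$,
$$\tan F(\theta)=\tfrac12e^{\kappa(\sin\theta-\cos\theta)},$$
so $F$ is increasing. The positive function $R(\theta)=\log(2\tan\theta)/(\sin\theta-\cos\theta)$ tends to infinity at both ends of $(\pi/4,\pi/2)$. Choose $\kappa=\min R$, and let $\theta^*$ be the largest minimizer.

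On this interval $F(\theta)\le\theta$, with equality only at minimizers of $R$. The derivative of $\hat f_h$ has the sign of $F(\theta)-\theta$, so $\theta^*$ is not a local mode. Yet every sequence started in $(\theta^*,\pi/2)$ decreases to $\theta^*$.

**A kernel with an affine piece.** Let $\phi(t)=2+t+10(t-\frac12)_+^3$ on $[-1,1]$, continued by $e^{t+1}$ for $t<-1$. Take two observations at the angles $\pm\beta$. Every starting point whose two inner products with them are below $1/2$ is mapped to the fixed point $\theta=0$. By (2),
$$F'(0)=\frac{\phi''(\cos\beta)\sin^2\beta}{\phi'(\cos\beta)\cos\beta},$$
which exceeds $3$ for $\beta$ near $\pi/4$. So $\theta=0$ is a strict local minimum. Here $E$ contains an arc for an open set of samples.

## Appendix B. Proofs of Theorems and Propositions

### B.1 Proof of Proposition 1

Write $\mathbf X=(X_1,\dots,X_n)$ and $t_i=x^TX_i$. Almost every $\mathbf X$ spans $\mathbb R^{q+1}$. The other two requirements follow from a common argument.

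Let $\Psi(\mathbf X,x)$ be analytic, with values in $T_x\Omega_q$ or in $\mathbb R^{q+1}$. Let $Z$ be the compact analytic set where its derivative in $\mathbf X$ is not onto. If $\dim Z<nq$, then $Z$ projects to a closed null subset of $\Omega_q^n$. The parametric transversality theorem, applied over the complement, shows that $\Psi(\mathbf X,\cdot)$ is transverse to zero for almost every $\mathbf X$.

First take $\Psi=\sum_i\phi'(t_i)(X_i-t_ix)$. Up to sign, its derivative in $X_i$ has determinant $\phi'(t_i)^{q-1}\chi(t_i)$, where
$$\chi(t)=t\phi'(t)-(1-t^2)\phi''(t).$$
The function $\chi$ is analytic and $\chi(1)>0$, so it has finitely many zeros. Hence $\dim Z\le q+n(q-1)<nq$. Transversality says that all critical points are nondegenerate.

Next take $\Psi=\sum_i\gamma_x(X_i)$, where $\gamma_x(X)=\phi'(x^TX)X$. For $n=q+1$, linear independence already gives $\Psi\ne0$. Let $n\ge q+2$. The map $\gamma_x$ embeds $\Omega_q$ as a compact analytic hypersurface, and on $Z$ its tangent spaces at all the points $\gamma_x(X_i)$ coincide. The tangent space of a compact hypersurface is not constant. So, given $x$ and $X_1$, each remaining $X_i$ lies in a proper analytic subset. Hence $\dim Z\le2q+(n-1)(q-1)<nq$. A map from $\Omega_q$ to $\mathbb R^{q+1}$ that is transverse to zero has no zeros. ∎

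### B.2 Two Lemmas on Ascending Maps

Call $(G_0,V_0)$ an *ascending pair* if:

- $G_0:\Omega_q\to\Omega_q$ is $C^1$, $V_0$ is continuous, and $V_0(G_0(x))>V_0(x)$ unless $G_0(x)=x$;
- at each fixed point, $DG_0$ is symmetric and positive definite, and $1$ is not an eigenvalue.

The fixed points are then finite in number. A *sink* is a fixed point with all eigenvalues below $1$. Let $B_p$ be the open ball of radius $r$ about a fixed point $p$, and let $\mathcal B$ be the union of these balls over the sinks. For a map $G$, put $S_T(G)=\{x:G^T(x)\notin\mathcal B\}$.

**Lemma 5.** *Let $(G_0,V_0)$ be an ascending pair and let $r$ be small. There are $\eta>0$, $\lambda<1$ and an integer $T_0$ such that the following holds whenever $\|G-G_0\|_{C^1}\le\eta$, $\|V-V_0\|_\infty\le\eta$ and $V\circ G\ge V$.*

*(i) $G(B_p)\cap B_{p'}=\emptyset$ for $p\ne p'$. For a sink $p$, the map $G$ is a $\lambda$-contraction of $B_p$ into the concentric ball of radius $\lambda r$.*

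*(ii) Every orbit has at most $T_0$ transit times, meaning times spent outside $\bigcup_pB_p$.*

*(iii) Suppose that, for some $C_0$ and $\vartheta\in(0,1]$,*
$$\omega(G^{-1}U)\le C_0\,\omega(U)^\vartheta\quad\text{for all Borel sets }U.\tag{3}$$
*Then $\omega(S_T(G))\le Ce^{-cT}$, where $C,c$ depend only on $G_0,V_0,r,C_0,\vartheta$.*

*Proof.* Part (i) follows from continuity of $G_0$ and $DG_0$.

Outside the balls, $V_0\circ G_0-V_0\ge2a$ for some $a>0$, by compactness. For small $\eta$, we get $V\circ G-V\ge a$ there. Since $V$ is bounded and never decreases along an orbit, (ii) follows.

For (iii), use orthogonal projection to the tangent space as a chart at $p$. Write $z=(s,u)$ for the components along the eigenvalues below and above $1$. On $B_p$, the map $G$ is $DG_0(p)$ plus a map whose Lipschitz constant is as small as we wish. In particular, $G$ is bi-Lipschitz on $B_p$.

Suppose $p$ is not a sink. There is $\Lambda>1$ such that two points of $B_p$ with $|\Delta u|\ge|\Delta s|$ have images satisfying
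$$|\Delta u'|\ge\Lambda|\Delta u|\ge|\Delta s'|.$$
Let $U_{p,\tau}$ be the set of points whose first $\tau$ orbit points lie in $B_p$. Each slice of $U_{p,\tau}$ with $s$ fixed has diameter at most $C\Lambda^{-\tau}$. By Fubini's theorem,
$$\omega(U_{p,\tau})\le C\Lambda^{-\tau}.\tag{4}$$

Next, split $G^{-k}U$ according to which of the times $0,\dots,k-1$ are transit times. There are at most $2^k$ patterns. Pull back using (3) at the transit times and the bi-Lipschitz bound at the other times. By (ii),
$$\omega(G^{-k}U)\le C_1^k\,\omega(U)^{\vartheta'},\qquad \vartheta'=\vartheta^{T_0}.\tag{5}$$

Choose an integer $M\ge2$ with $C_1\Lambda^{-(M-1)\vartheta'}\le e^{-1}$. For large $T$, put $k_j=M^j\lfloor T/M^{T_0+1}\rfloor$. If $x\in S_T(G)$, its orbit avoids $\mathcal B$ up to time $T$. One of the windows $[k_j,k_{j+1})$, $0\le j\le T_0$, contains no transit time. By (i), $G^{k_j}(x)\in U_{p,(M-1)k_j}$ for some $p$ that is not a sink.

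By (4) and (5), the set of such $x$ has measure at most $Ce^{-k_j}\le Ce^{-k_0}$. Summing over the finitely many $j$ and $p$ proves (iii). ∎

**Lemma 6.** *Let $G_0:\Omega_q\to\Omega_q$ be analytic, with Jacobian determinant not identically zero. For some $k\ge1$, all maps in a $C^{k+1}$-neighborhood of $G_0$ satisfy (3) with the same constants.*

*Proof.* Let $J$ be the Jacobian determinant of $G$. For $G=G_0$, it vanishes to at most finite order at each point. So finitely many coordinate boxes cover $\Omega_q$, on each of which $|\partial_1^jJ|\ge c$ for some $j\le k$. This persists in a $C^{k+1}$-neighborhood.

If $j\ge1$ and $|g^{(j)}|\ge c$ on an interval, then $\{|g|\le\epsilon\}$ has length at most $C_j(\epsilon/c)^{1/j}$ (Carbery et al., 1999). Hence $\omega\{|J|\le\epsilon\}\le C\epsilon^{1/k}$.

Where $|J|>\epsilon$, the least singular value of $DG$ is at least $c\epsilon$. The $C^2$ bound makes $G$ injective on a ball of radius $c\epsilon$ about such a point. So each point has at most $C\epsilon^{-q}$ preimages in $\{|J|>\epsilon\}$. The area formula gives
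$$\omega(G^{-1}U)\le C\epsilon^{1/k}+C\epsilon^{-q-1}\omega(U).$$
Take $\epsilon=\omega(U)^{1/(q+2)}$, or let $\epsilon\to0$ if $U$ is null. ∎

### B.3 Proof of Theorem 2

**Step 1: The measure of $S_T$.** By (K) and (N), $F$ is analytic and $\nabla^2\hat f_h$ is positive definite. By (1) and (2), $(F,\hat f_h)$ is an ascending pair.

At a local mode $m$, we have $\nabla\hat f_h=\sigma m$ for some $\sigma$, and $P\nabla^2\hat f_hP-\sigma I\preceq0$ on the tangent space. This forces $\sigma>0$, so $m$ is a fixed point. By (2), the local modes are exactly the sinks. The Jacobian determinant is nonzero at the global mode, so Lemma 6 applies. Lemma 5 now gives (a) and
$$\omega(S_T)\le Ce^{-cT}.\tag{6}$$

**Step 2: Passages of arbitrary length.** Let $p$ be a fixed point that is not a sink. In the chart $z=(s,u)$, with an eigenbasis, write
$$F(z)=\big(A_ss+R_s(z),\,A_uu+R_u(z)\big).$$
We use maximum norms, so $\|A_s\|,\|A_u^{-1}\|\le a<1$. Choose $\rho$ so small that $R=(R_s,R_u)$ is holomorphic and $\frac{1-a}2$-Lipschitz on the polydisc $\mathbb D=\{z\in\mathbb C^q:|z|\le\rho\}$. Note that $R(0)=0$. We require $r\le\rho/2$.

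Given $\tau\ge1$ and $(\xi,\zeta)\in\mathbb D$, define a map on sequences $(z_0,\dots,z_\tau)\in\mathbb D^{\tau+1}$ by $s_0'=\xi$, $u'_\tau=\zeta$, and
$$s'_{k+1}=A_ss_k+R_s(z_k),\qquad u'_k=A_u^{-1}\big(u_{k+1}-R_u(z_k)\big),\qquad 0\le k<\tau.$$
It maps $\mathbb D^{\tau+1}$ into itself and contracts by the factor $(1+a)/2$. Its fixed point is the unique orbit segment in $\mathbb D$ with $s_0=\xi$ and $u_\tau=\zeta$. As a uniform limit of iterates, this segment is holomorphic in $(\xi,\zeta)$, and it is real for real arguments.

Put $H_\tau(\xi,\zeta)=(u_0,s_\tau)$. This function is bounded by $\rho\le1$ on $\mathbb D$ **for every $\tau$**. By Cauchy's estimate, its Taylor polynomial $H_{\tau,d}$ of degree $d$ approximates it within $2^{-d}$ on $\frac12\mathbb D$. Define the relation
$$\mathcal R_{p,\tau}=\Big\{(x,y)\in\overline B_p\times\overline B_p:\ \big|(u(x),s(y))-H_{\tau,d}(s(x),u(y))\big|\le2^{-d}\Big\},$$
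and call $\tau$ its *duration*. It contains $(x,F^\tau(x))$ whenever $x,\dots,F^\tau(x)\in B_p$.

Conversely, let $(x,y)\in\mathcal R_{p,\tau}$. The orbit segment with boundary data $(s(x),u(y))$ has its endpoints within $C2^{-d}$ of $x$ and $y$. If $\Gamma\ge2$ is a Lipschitz constant of $F$, it follows that
$$\operatorname{dist}(y,F^\tau(x))\le C\,\Gamma^\tau2^{-d}.\tag{7}$$

We also need relations for single steps. The map $F$ is analytic near $\Omega_q$ in $\mathbb R^{q+1}$. Cover $\Omega_q$ by finitely many closed caps, independent of $d$, on each of which a Taylor polynomial $F_d$ of degree $d$ approximates $F$ within $C2^{-d}$. For each cap, take the pairs $(x,y)\in\Omega_q^2$ with $x$ in the cap and $\|y-F_d(x)\|\le C2^{-d}$. These relations have duration one, cover the graph of $F$, and satisfy (7).

**Step 3: A set between $S_T$ and $S_{T-1}$.** An *itinerary* is a list of at most $4T_0+1$ of these relations with total duration $T$. There are at most $(CT)^{4T_0+1}$ itineraries. Let $\tilde S$ consist of the points $y_0$ for which some itinerary $(\mathcal R_1,\dots,\mathcal R_k)$ admits points $y_1,\dots,y_k$ with
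$$(y_{j-1},y_j)\in\mathcal R_j\quad(1\le j\le k),\qquad y_k\notin\mathcal B.$$

Let $x\in S_T$. At most $2T_0$ of its first $T$ steps begin or end at a transit time. The other steps form at most $2T_0+1$ runs, each inside one ball $B_p$ whose center is not a sink. Hence $S_T\subset\tilde S$.

For $y_0\in\tilde S$, inequality (7) gives $\operatorname{dist}(y_k,F^T(y_0))\le C\Gamma^T2^{-d}$. Choose $d=O(T)$ so that this is below $(1-\lambda)r$. If $F^{T-1}(y_0)$ were in $\mathcal B$, Lemma 5(i) would give $y_k\in\mathcal B$. Hence $\tilde S\subset S_{T-1}$.

**Step 4: Thickening.** With $e_1,\dots,e_{q+1}$ the standard basis, put
$$Y_0=\{vx:x\in\tilde S,\ 1\le v\le2\},\qquad Y_j=Y_{j-1}+[-2\delta,2\delta]e_j.$$
A subset of $\mathbb R^N$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $(D+2)^N$ connected components (Milnor, 1964, Theorem 3).

Fix a line. The part of its intersection with $Y_j$ that comes from one itinerary is a projection of such a set. The variables are $y_0,\dots,y_k$, $v$, the shifts and the position on the line. So $N$ is bounded and $D=O(T)$. Projection does not increase the number of components. Summing over itineraries, every line meets $Y_j$ in at most $CT^b$ intervals, for a constant $b$.

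The sets $Y_j$ are uniformly bounded, so Fubini's theorem gives
$$\operatorname{vol}(Y_j)\le\operatorname{vol}(Y_{j-1})+CT^b\delta.$$
By (6), $\operatorname{vol}(Y_0)\le Ce^{-cT}$. Finally, $Y_{q+1}$ contains $vx$ for all $x\in S_T^\delta$ and $1\le v\le2$. This proves (b).

By (a), $E\subset S_T$ for every $T$. Taking $T=\lceil c^{-1}\log(1/\delta)\rceil$ gives the last assertion. ∎

### B.4 Proof of Proposition 3

(a) The basins of the local modes are disjoint open sets whose union is $\Omega_q\setminus E$. Join two of them by a thin tube of parallel arcs. Every arc meets $E$, and Fubini's theorem gives the bound.

(b) We first allow weights, and write the KDE, up to a constant factor, as $g(x)=\sum_i\alpha_ie^{\kappa x^TX_i}$.

**Step 1: A connection between two saddles.** Let $\kappa$ be large, and define $\gamma,a,\alpha>0$ by $\gamma^2=3/(2\kappa)$, $a^2=9/25-\gamma^2$ and $\alpha=5a/3$. Give weight $\alpha$ to $(\frac45,-\frac35,0)$ and weight $\frac12$ to each of $(\frac45,a,\pm\gamma)$. The equator $x_3=0$ is invariant, and on it
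$$\tan F(\theta)=\frac{5a}4\cdot\frac{1-w}{1+\alpha w},\qquad w=e^{-\kappa(a+3/5)\sin\theta}.$$
Thus $F'>0$ on $[0,\pi/2)$, and $\theta=0$ is a fixed point $p_1$.

Since $\alpha<1$, the right side is at least $\frac{5a}4\tanh(\kappa a\sin\theta)$. This concave function exceeds $\tan\theta$ at $\theta=\frac12$, and therefore on all of $(0,\frac12]$. On $[\frac12,\frac\pi2]$, the map $F$ is $C^1$-close to the constant $\arctan\frac34$. So $(0,\pi/2)$ contains exactly one fixed point $p_2$. Every point $z$ of the open arc $I$ from $p_1$ to $p_2$ has an orbit $(z_k)_{k\in\mathbb Z}$ in $I$, with $z_0=z$, running from $p_1$ to $p_2$.

The derivative along the equator exceeds $1$ at $p_1$ and is below $1$ at $p_2$. The normal derivative $\nu=\partial F_3/\partial x_3=\partial_3^2g/\|\nabla g\|$ is positive on the equator. As $\kappa\to\infty$,
$$\nu(p_1)=\frac{15}{8(1+\alpha)}\to\frac{15}{16},\qquad\nu(p_2)\to\frac32.$$
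Fix a large $\kappa$. Then both points are saddles, and $I$ lies in the unstable curve of $p_1$ and in the stable curve of $p_2$.

**Step 2: Making the curves cross.** We use the method of Melnikov (1963). Add a weight $\epsilon$ at a point $y$. By the stable manifold theorem with parameters, compact pieces of the two curves become graphs $x_3=\epsilon\zeta^{u}+o(\epsilon)$ and $x_3=\epsilon\zeta^{s}+o(\epsilon)$. By invariance, both $\zeta^u$ and $\zeta^s$ satisfy
$$\zeta(z_{k+1})=\nu(z_k)\zeta(z_k)+\frac{\kappa y_3e^{\kappa z_k^Ty}}{\|\nabla g(z_k)\|}.$$
The sequence $\zeta^u(z_k)$ is bounded as $k\to-\infty$, and $\zeta^s(z_k)$ is bounded as $k\to+\infty$. Since $\nu(p_1)<1<\nu(p_2)$, solving the recursion forward and backward gives
$$M_z(y):=\zeta^u(z)-\zeta^s(z)=y_3\sum_{k\in\mathbb Z}\beta_k(z)e^{\kappa z_k^Ty},$$
with positive summable coefficients $\beta_k(z)$ that do not depend on $y$.

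Choose $z,z'\in I$ on different orbits. As functions of $(y_1,y_2)$ in the open unit disc, the two sums are Laplace transforms of nonzero, mutually singular measures. So $M_z$ and $M_{z'}$ are linearly independent. Hence there are two points $y$ and two real weights whose combined first-order gap is positive at $z$ and negative at $z'$. Changing the sign of $y_3$ changes the sign of $M_z(y)$, so the weights can be taken nonnegative.

For small $\epsilon$, an arc of the unstable curve now passes from one side of the stable curve to the other. This persists under $C^1$-small changes of $F$. We may therefore take rational weights, which corresponds to an unweighted sample with repetitions, and then take any sample near that one.

**Step 3: Counting strands.** A smooth planar saddle is $C^1$-linearizable (Hartman, 1960). So near the perturbed $p_1$ there are coordinates with $F(s,u)=(\mu s,\Lambda u)$ and $0<\mu<1<\Lambda$. The crossing arc is a forward image of a segment $\{0\}\times[u_1,u_2]$ with $u_1>0$.

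The stable curve of $p_2$ lies in $E$, and $F^{-1}E=E$. By the intermediate value theorem, $\{s\}\times[u_1,u_2]$ meets $E$ for all small $|s|$. So does $\{s\}\times\Lambda^{-k}[u_1,u_2]$ for every $k\ge0$. Each of these vertical lines therefore contains at least $c\log(1/\delta)$ points of $E$ that are $\delta$-separated. Fubini's theorem finishes the proof. ∎

### B.5 Proof of Theorem 4

Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. Subscripts indicate dependence on the sample $\mathbf X$.

**Step 1: A bound for random starting points.** We construct a fixed ascending pair $(G_0,V_0)$, an integer $\ell\asymp h^{-2}$, and a set $\mathcal G$ of samples with negligible $\mathbb P(\mathcal G^c)$. On $\mathcal G$, the following will hold with constants independent of $n$:

- $G=F^\ell$ and $V=\hat f_h$ satisfy the hypotheses of Lemma 5, including (3);
- $h^2\|\nabla\hat f_h\|\ge c$, and $F^j$ is $C$-Lipschitz for $0\le j\le\ell$.

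Under (R1), take $\ell=1$, $G_0=\nabla f_h/\|\nabla f_h\|$ and $V_0=f_h$. Since $\nabla^2f_h$ is positive definite, Step 1 of Appendix B.3 shows that this is an ascending pair to which Lemma 6 applies. By Hoeffding's inequality on a finite net, any fixed number of derivatives of $\hat f_h-f_h$ are uniformly small, except with exponentially small probability. This gives $\mathcal G$.

Under (R2), put $a(x)=h^2x^T\nabla\hat f_h(x)$ and
$$\beta=\frac{\int_{\mathbb R^q}-L'(\|u\|^2/2)\,du}{\int_{\mathbb R^q}L(\|u\|^2/2)\,du}>0.$$
The functions $\mathbb E\hat f_h$ and $\mathbb Ea$ are convolutions of $f$ with rotation-invariant kernels. These kernels are bounded in $L^1$, concentrate as $h\to0$, and have total masses tending to $1$ and $\beta$. Such convolutions commute with differentiation along rotations. Hence $\mathbb E\hat f_h\to f$ in $C^2$ and $\mathbb Ea\to\beta f$ in $C^1$.

We have $c_h\asymp h^{-q}$. The derivatives of order at most two of the summands of $\hat f_h$ and $a$ are bounded by $Ch^{-q-2}$ and have second moments at most $Ch^{-q-4}$. Apply Bernstein's inequality on a net of polynomial size. For each fixed $\epsilon>0$ and large $n$,
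$$\|\hat f_h-f\|_{C^2}+\|a-\beta f\|_{C^1}\le\epsilon\tag{8}$$
fails with probability at most $n^C\exp(-cnh^{q+4})$, which is negligible.

On the event (8),
$$F(x)=\frac{x+h^2v(x)}{\|x+h^2v(x)\|},\qquad v=\frac{\operatorname{grad}\hat f_h}{a}.$$
Put $\ell=\lceil\beta h^{-2}\rceil$. Then $F(x)=x+w(x)/\ell$, with $\|w-\operatorname{grad}\log f\|_{C^1}\le C\epsilon+o(1)$. In particular, $F$ is $(1+Ch^2)$-Lipschitz.

Let $G_0$ be the time-one map of the flow of $\operatorname{grad}\log f$, and let $V_0=f$. At a critical point, $DG_0=\exp(\operatorname{Hess}f/f)$, so this is an ascending pair. The discrete Gronwall inequality, applied to the iterates and then to their derivatives, makes $\|F^\ell-G_0\|_{C^1}$ arbitrarily small for small $\epsilon$ and large $n$. Since $G_0$ is a diffeomorphism, (3) holds with $\vartheta=1$. So (8) defines $\mathcal G$.

In both regimes, Lemma 5 gives
$$\omega(S_T(G_{\mathbf X}))\le Ce^{-cT}\qquad\text{for }\mathbf X\in\mathcal G.\tag{9}$$

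**Step 2: Samples with equal moments.** Let $d=\lceil n^{1/(q+2)}\rceil$. For large $n$ we have $h\ge n^{-1/(q+4)}$, so $hd$ is at least a positive power of $n$.

The even periodic function $\theta\mapsto L'((1-\cos\theta)/h^2)$ has $j$-th derivative $O(h^{-j})$. Truncating its cosine series gives a polynomial in $\cos\theta$ of degree below $d$, with error $O(d(hd)^{-j})$ for every $j\ge2$. This error is negligible.

Suppose $\mathbf X,\mathbf X'\in\mathcal G$ satisfy $\sum_i\psi(X_i)=\sum_i\psi(X_i')$ for all polynomials $\psi$ of degree at most $d$. Then the gradients $\nabla\hat f_h$ of the two samples differ negligibly. So do the two maps $F$, and the two maps $G$. For any $T=O(\log n)$, the Lipschitz bounds give
$$\sup_x\operatorname{dist}\big(G_{\mathbf X}^{T+1}(x),G_{\mathbf X'}^{T+1}(x)\big)<(1-\lambda)r\tag{10}$$
for large $n$, uniformly over such pairs.

**Step 3: A flow that preserves the moments.** Let $\psi_1,\dots,\psi_D$ be a basis of the mean-zero polynomials on $\Omega_q$ of degree at most $d$, orthonormal for $\int\operatorname{grad}\psi\cdot\operatorname{grad}\psi'\,d\omega$. Then $D\le Cn^{q/(q+2)}$.

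Let $H(x)$ be the $D\times(q+1)$ matrix with rows $\operatorname{grad}\psi_k(x)^T$. We have $\int HH^Td\omega=I$. By rotation invariance, $\operatorname{tr}H(x)H(x)^T=D$ for every $x$. Put
$$\Sigma=\sum_{j=2}^nH(X_j)H(X_j)^T,\qquad\mu=\lambda_{\min}(\mathbb E\Sigma)\ge cn.$$
The summands are independent positive semidefinite matrices of norm at most $D$. The matrix Chernoff inequality (Tropp, 2012) gives $\mathbb P\{\lambda_{\min}(\Sigma)\le\mu/2\}\le De^{-\mu/(8D)}$. So $\mathcal O=\{\lambda_{\min}(\Sigma)\ge2\}$ has a complement of negligible probability.

For a skew-symmetric matrix $W$, consider on $\{\lambda_{\min}(\Sigma)>1\}\subset\Omega_q^n$ the flow
$$\dot X_1=WX_1,\qquad\dot X_j=-H(X_j)^T\Sigma^{-1}H(X_1)WX_1\quad(j\ge2).$$
These velocities are tangent to the sphere and satisfy $\sum_jH(X_j)\dot X_j=0$. So the flow preserves all moments of degree at most $d$.

On each great circle, the entries of $H$ are trigonometric polynomials of degree at most $d+1$, bounded by $\sqrt D$. Their derivatives are therefore at most $(d+1)\sqrt D$. Also $\|\Sigma^{-1}\|\le1$. Hence there is a constant $k_0$ such that, for large $n$, each of the following is at most $n^{k_0-1}\|W\|$ in size:

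- the divergence of the vector field;
- the rate of change of $\Sigma$;
- the rate of change of $\sum_j\log f(X_j)$.

For $\|W\|\le n^{-k_0}$, the time-one map $\Phi_W$ is thus defined and injective on $\mathcal O$. Its first coordinate is $e^WX_1$. Its Jacobian with respect to the law of the sample is at least $e^{-2/n}$. Therefore
$$\mathbb P(\mathcal A)\le2\,\mathbb P(\Phi_W\mathcal A)\qquad\text{for Borel }\mathcal A\subset\mathcal O.\tag{11}$$

**Step 4: Transfer to $X_1$.** Let $T=\lceil C_2\log n\rceil$, with $C_2$ chosen below, and put
$$\mathcal A=\{\mathbf X\in\mathcal O\cap\mathcal G:\ X_1\in S_{T+1}(G_{\mathbf X})\}.$$
Let $\mathbf X\in\mathcal A$, and suppose $\mathbf X'=\Phi_W(\mathbf X)\in\mathcal G$. If $G_{\mathbf X'}^T(X_1)$ were in $\mathcal B$, then Lemma 5(i) and (10) would give $G_{\mathbf X}^{T+1}(X_1)\in\mathcal B$. So $X_1=e^{-W}X_1'$ lies in $S_T(G_{\mathbf X'})$. By (11),
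$$\mathbb P(\mathcal A)\le2\,\mathbb P(\mathcal G^c)+2\,\mathbb P\big\{\mathbf X\in\mathcal G,\ e^{-W}X_1\in S_T(G_{\mathbf X})\big\}.$$

Average over $W$ uniform in the ball of radius $n^{-k_0}$. The law of $e^{-W}$ has density at most $Cn^{k_1}$ with respect to Haar measure, where $k_1=k_0q(q+1)/2$. For each fixed sample, $e^{-W}X_1$ thus has density at most $Cn^{k_1}$ with respect to $\omega$. By (9),
$$\mathbb P(\mathcal A)\le2\,\mathbb P(\mathcal G^c)+Cn^{k_1}e^{-cT}.$$

Choose $C_2$ so that the last term is $O(n^{-A-2})$. By exchangeability and a union bound, with probability $1-O(n^{-A-1})$ we have $\mathbf X\in\mathcal G$ and $G^{T+1}(X_i)\in\mathcal B$ for every $i$.

On the ball of a sink, $G$ contracts to a fixed point $m$. By (1), $m$ is fixed by $F$ and maximizes $\hat f_h$ on that ball, so it is a local mode. The Lipschitz bound for $F^j$, $j\le\ell$, now gives
$$\operatorname{dist}(F^t(X_i),m_i)\le C\lambda^{t/\ell-T-2}\le n^Ce^{-ch^2t}.$$

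**Step 5: The lower bound under (R2).** Let $p$ be a global minimizer of $\hat f_h$. On $\mathcal G$, it is a fixed point of $F$, because $a>0$. By (8) with $\epsilon$ small, $\operatorname{Hess}\hat f_h$ is positive definite on a ball of fixed radius about $p$. That ball contains no local mode.

Except with negligible probability, every ball of radius $n^{-1/(2q)}$ contains an observation. So some $i$ satisfies
$$\operatorname{dist}(F^t(X_i),p)\le(1+Ch^2)^tn^{-1/(2q)}.$$
The right side is at most $n^{-1/(4q)}$ for $t\le ch^{-2}\log n$. ∎
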